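# Joint Adaptation to Smoothness and Sparsity in Partially Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Summary

Fitting a partially functional linear model in high dimensions requires a truncation level for the curves and a penalty for the scalar covariates. We determine what any data-driven method can achieve for a slope function when smoothness and sparsity are both unknown. We assume a fixed number of fully observed curves, eigenvalues of order $k^{-a}$, and a well-conditioned subGaussian design with unknown covariance. There are $p$ scalar covariates, with $n\le p\le\exp(n^{1/2})$. For a small constant $c_0$, at most $c_0n^{1/2}$ of them have strong effects, and a further $q\le\min(c_0n/\log p,\,p^{2/5})$ have possibly weak effects.

For any family of smoothness and sparsity classes, we give a necessary and sufficient condition, up to constants, for prescribed rates to be attained by one estimator. Under integrated squared error, adaptation to either quantity alone is free, but adaptation to both has a polynomial price. If $p\ge n^2$, the smallest uniform loss factor over all polynomial smoothness classes and all these sparsity levels has exact order $n^\kappa$, where $\kappa=a/\{a^{1/2}+(a+1)^{1/2}\}^2$. This factor is attained in polynomial time.

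*Some key words:* Adaptive estimation; Functional linear regression; Minimax rate; Principal components; Sparsity; Tuning parameter.

## 1. Introduction

In functional linear regression, the optimal truncation depends on the smoothness of the slope (Hall & Horowitz, 2007). Not knowing the smoothness costs nothing in the rate of convergence (Cai & Yuan, 2012; Comte & Johannes, 2012). Likewise, in sparse linear regression the penalty can be chosen without knowing the sparsity.

Kong et al. (2016) combined the two models, allowing several curves and an ultra-high-dimensional vector of scalars. They proposed a hybrid criterion, ABIC, to choose the truncation and the penalty together. Their theory uses deterministic tuning sequences and requires every nonzero scalar effect to be strong. Li et al. (2022) use a similar pairing of generalized cross-validation and a high-dimensional BIC. Minimax analyses, such as those of Yu et al. (2019) for additive components and Lv et al. (2021) for slopes, treat one smoothness class and one sparsity level at a time. These works leave open whether joint tuning can succeed.

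We answer this question for fully observed curves and well-conditioned subGaussian designs, under the dimension restrictions in §3. Theorem 1 characterizes, up to constants, the rates that can be attained simultaneously. For every two classes, the larger of their two rates must be at least the minimax rate for the smoothness of one class combined with the sparsity of the other. There is no other obstruction.

For example, let the eigenvalues be of order $k^{-2}$ and let $p\ge n^2$. In one class the slope has coefficients decaying like $k^{-3/2}$, and there are no weak scalar effects. In another the slope is a multiple of the first eigenfunction, and there are $n^{4/5}/\log p$ weak effects. The minimax integrated squared error is of order $n^{-2/5}$ on each class, but of order $n^{-1/5}$ on their union. The reason is that many undetectable scalar effects can imitate a high-frequency component of the slope, and inverting the covariance operator magnifies the imitation.

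Theorem 2 gives a polynomial-time rule for combining estimators, and Theorem 3 gives the exact price of joint adaptation when $p\ge n^2$. Section 4 applies these results to the two aims of ABIC.

Several ingredients are borrowed. The mixture in our lower bound is of the type used by Ren et al. (2015) and Cai & Guo (2017). The latter showed that confidence intervals for one coefficient cannot generally adapt to sparsity, although point estimators can; see also Xie & Huang (2026). Here point estimation itself fails to adapt. Our bias correction follows Zhang & Zhang (2014), Javanmard & Montanari (2014) and Hirshberg & Wager (2021), and our pilot estimator follows Zhang (2010). The selection rules descend from Lepskii (1991) and Birgé (2006). Pairwise conditions for adaptation were developed for linear functionals by Cai & Low (2005), and attainable rate functions were studied for bandits by Hadiji (2019). To our knowledge, the conflict between smoothness and sparsity, and its exact description, are new.

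## 2. Adaptive partially functional linear regression

### 2·1. Model and parameter classes

We observe $n$ independent copies $(y_i,x_i,z_i)$ of $(Y,X,Z)$. Here $X=(X_1,\ldots,X_d)$ consists of centred square-integrable random functions on an interval, $Z\in\mathbb R^p$ is centred, and
$$
Y=\sum_{j=1}^d\langle X_j,\beta_j\rangle+Z^{\rm T}\gamma+\epsilon=\langle X,\beta\rangle+Z^{\rm T}\gamma+\epsilon. \tag{1}
$$
We estimate $\beta_1$; other slopes can be treated by relabelling. Let $K$ be the covariance operator of $X_1$, with eigenvalues $w_1\ge w_2\ge\cdots$ of order $k^{-a}$, where $a>1$, and a complete orthonormal system of eigenfunctions $\phi_k$.

Hilbert, Euclidean and operator norms are written $\|\cdot\|$, and $|\cdot|_1$ and $|\cdot|_\infty$ are the usual vector norms. The loss is $\ell_\tau(\hat\beta-\beta_1)$, where $\ell_\tau(f)=\langle f,K^\tau f\rangle$. Thus $\tau=0$ gives integrated squared error, and $\tau=1$ gives the error in predicting $\langle X_1,\beta_1\rangle$.

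Smoothness is described by any sequence $1\ge\rho_1\ge\rho_2\ge\cdots\ge0$, through
$$
\sum_{l\ge k}\langle\beta_1,\phi_l\rangle^2\le\rho_k\qquad(k\ge1). \tag{2}
$$
Coefficient decay of order $k^{-b}$ corresponds to $\rho_k=k^{1-2b}$. We allow $1/2\le b\le\infty$, where $b=\infty$ means $\rho=(1,0,0,\ldots)$. The sequence $\rho=0$ describes an irrelevant curve.

Put $\lambda=\{(\log p)/n\}^{1/2}$. We say that $\gamma$ has sparsity level $q$ if, for some index set $S_0$,
$$
|S_0|\le c_0n^{1/2},\qquad |\gamma_l|\ge2C_0\lambda\quad(l\in S_0),\qquad |\{l\notin S_0:\gamma_l\ne0\}|\le q. \tag{3}
$$
Thus $q$ counts the effects that may be weak, and every vector with at most $q$ nonzero entries qualifies. The constants $c_0$ and $C_0$, like $J,C_1,C_2,C_3$ below, are fixed in the Appendix.

Let $\delta_q=q\lambda^2$ and $V(0,q)=0$. For integers $s\ge1$ define
$$
V(s,q)=s^{a(1-\tau)}\Big(\frac sn+\delta_q^2\Big),\qquad R(\rho,q)=\max_{s\ge1}\min\{s^{-a\tau}\rho_s,\;V(s,q)\}. \tag{4}
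$$
We write $R(b,q)$ when $\rho_k=k^{1-2b}$. For $\tau=0$ and $\delta_q\le1$, with $h=a+2b-1$,
$$
R(b,q)\asymp n^{-(h-a)/(h+1)}+\delta_q^{2(h-a)/h}, \tag{5}
$$
uniformly in $b$; at $b=\infty$ the exponents are read as limits. To verify (5), maximize over real $s\ge1$ for each term of $V$ separately. Rounding $s$ down changes $V$ by a factor of at most $2^{a+1}$.

### 2·2. Regularized estimation with bias correction

Split the sample into four parts of size $m=\lfloor n/4\rfloor$. The last two parts are needed only in Theorem 3.

From the first part compute the empirical second moment operator $\hat K$ of $X_1$, with eigenpairs $(\hat w_k,\hat\phi_k)$. For $0\le s\le\bar s=\lfloor n^{1/(a+1)}\rfloor$, let $\mathcal G_s$ be the span of $\hat\phi_1,\ldots,\hat\phi_{Js}$, and let $\Pi_s$ be the projection onto it. For $g\in\mathcal G_{\bar s}$ put $\sigma(g)^2=\sum_{k\le J\bar s}\langle g,\hat\phi_k\rangle^2/\hat w_k$.

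The first part also supplies a pilot estimator. Starting from $S=\emptyset$, let $(\tilde\beta,\tilde\gamma)$ minimize
$$
m^{-1}\sum_i(y_i-\langle x_i,f\rangle-z_i^{\rm T}v)^2+2C_1\lambda|v_{S^c}|_1\quad\text{subject to }\|f\|^2\le d, \tag{6}
$$
and replace $S$ by $\{l:|\tilde\gamma_l|>C_0\lambda\}$. After $\lceil\log_2n\rceil$ replacements, solve (6) once more and retain $(\tilde\beta,\tilde\gamma,S)$.

The second part corrects the bias in a given direction. For $\omega\in\mathbb R^m$, write $\bar x(\omega)=m^{-1}\sum_i\omega_ix_i$ and $\bar z(\omega)=m^{-1}\sum_i\omega_iz_i$, summing over that part. Given $g$ with $\sigma(g)=1$ and a level $t\ge1$, choose $\omega$, without using the responses in the second part, so that
$$
\begin{aligned}
&\|\omega\|\le C_2m^{1/2}, &&\|\bar x(\omega)-(g,0,\ldots,0)\|\le C_2(t/n)^{1/2},\\
&\|\bar z(\omega)_S\|\le C_2\{(t+|S|)/n\}^{1/2},\quad&&{\rm dist}\{\bar z(\omega),[-C_2\lambda,C_2\lambda]^p\}\le C_2(t/n)^{1/2},
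\end{aligned} \tag{7}
$$
where the distance is Euclidean. We estimate $\langle\beta_1,g\rangle$ by
$$
T_t(g)=\langle\tilde\beta_1,g\rangle+m^{-1}\sum_i\omega_i(y_i-\langle x_i,\tilde\beta\rangle-z_i^{\rm T}\tilde\gamma),
$$
and extend $T_t$ to $\mathcal G_{\bar s}$ by positive homogeneity. Any estimator left undefined, for instance because (7) is infeasible, is set to zero.

Finally, let $\mathcal N_s$ be a $1/2$-net of the unit sphere of $(\mathcal G_s,\sigma)$ with at most $5^{Js}$ points. Put $\hat\beta_0=0$, and for $s\ge1$ let $\hat\beta_s$ minimize $\max_{g\in\mathcal N_s}|T_{2Js}(g)-\langle f,g\rangle|$ over $f\in\mathcal G_s$. Each $\hat\beta_s$ is an estimator of $\beta_1$, and none uses $\rho$ or $q$.

### 2·3. Algorithms and parameter tuning

Consider any family of pairs $(\rho^{(i)},q_i)$, with target errors $\psi_i\ge0$. Our central condition is
$$
\max(\psi_i,\psi_j)\ge R(\rho^{(i)},q_j)\quad\text{for all }i,j,\text{ including }i=j. \tag{8}
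$$
Put $e_i(s)=\max\{(s+1)^{-a\tau}\rho^{(i)}_{s+1},V(s,q_i)\}$ and $\hat\ell_\tau(f)=\langle f,\hat K^\tau f\rangle$.

*Rule I.* Call $i$ compatible if
$$
\hat\ell_\tau(\hat\beta_s-\hat\beta_{s'})<C_3\{e_i(s)+e_i(s')\}\qquad(0\le s<s'\le\bar s).
$$
Let $\Psi(s)$ be the infimum of $\psi_i$ over compatible $i$ for which $s$ minimizes $e_i$ on $\{0,\ldots,\bar s\}$. Return $\hat\beta_{\hat s}$, where $\hat s$ is the smallest minimizer of $\Psi$. The strict inequalities make this rule measurable even for uncountable families.

The nets used by Rule I have exponential size. Our second rule avoids them. It applies when $\tau=0$, the family is finite with $\psi_1\le\cdots\le\psi_M$, and candidate functions $g_1,\ldots,g_M$ are given. Let $s_j$ be the least $s\le\bar s$ with $e_i(s)\le\psi_j$ for all $i\le j$. Under (8) it exists, by Lemma 4.

*Rule II.*

1. Discard $i$ if $\|g_i-\Pi_{s_j}g_i\|^2>C_3\psi_j$ for some $j\ge i$.
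2. For every pair $i<j$, put $g=\Pi_{s_j}(g_i-g_j)$. If $\|g\|^2>C_3\psi_j$, compare the pair: discard $j$ when $T_{\log M}(g)\ge\langle g_i+g_j,g\rangle/2$, and discard $i$ otherwise.
3. Return the remaining candidate with the smallest index.

Rule II solves $O(\log n)$ convex programs (6) and at most $M^2$ second-order cone problems (7). It suffices to solve (6) to within $n^{-1}$ and to satisfy (7) with $2C_2$ in place of $C_2$. Given the inner products of the curves and candidates, the cost is therefore polynomial in $n$, $p$ and $M$.

## 3. Asymptotic properties

Fix $a>1$, $A\ge3$ and $d$, and write $\|U\|_{\psi_2}=\inf\{u>0:E\exp(U^2/u^2)\le2\}$. No spacing of the eigenvalues is needed. We assume only that

(A1) $A^{-1}k^{-a}\le w_k\le Ak^{-a}$ for $k\ge1$, and $E\|X_j\|^2\le A$ for $j\ge2$.

The curves and scalars may be correlated, provided that the design is subGaussian and well conditioned:

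(A2) for all $f=(f_1,\ldots,f_d)$ and $v$, the variable $U=\langle X,f\rangle+Z^{\rm T}v$ satisfies $\|U\|_{\psi_2}^2\le AE(U^2)$ and $E(U^2)\ge A^{-1}(\langle f_1,Kf_1\rangle+\|v\|^2)$; moreover $E\{(Z^{\rm T}v)^2\}\le A\|v\|^2$.

The nuisance slopes need not be smooth:

(A3) $\|\beta_j\|\le1$ for all $j$, and $\epsilon$ is centred and independent of $(X,Z)$, with $\|\epsilon\|_{\psi_2}\le A$.

The dimensions are restricted as follows:

(A4) $n\le p\le\exp(n^{1/2})$, and every sparsity level is at most $\bar q=\min(c_0n/\log p,\,p^{2/5})$.

The bound $p^{2/5}$ is used only for lower bounds.

Let $\mathcal P(\rho,q)$ be the set of laws satisfying (1)–(3) and (A1)–(A3). Fix an error probability $\alpha\in(0,1/10]$. An estimator $\hat\beta$ *attains* the targets $\psi_i$ if
$$
\sup_{P\in\mathcal P(\rho^{(i)},q_i)}{\rm pr}\{\ell_\tau(\hat\beta-\beta_1)>\psi_i\}\le\alpha\quad\text{for every }i.
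$$
Unless stated otherwise, all constants, including the tuning constants and the meaning of "large $n$", depend only on $a,A,d$ and $\alpha$.

**Theorem 1.** *Assume (A1)–(A4), let $\tau\in\{0,1\}$, and let $n$ be large. There are constants $c,C>0$ such that the following hold for every family of classes and targets.*

*(i) If (8) holds, then Rule I attains the targets $C\psi_i$.*

*(ii) If any estimator attains the targets $\psi_i$, then $\max(\psi_i,\psi_j)\ge cR(\rho^{(i)},q_j)$ for all $i,j$. This remains true if the classes are restricted to Gaussian laws with $K$ known.*

A family with one member shows that $R(\rho,q)$ is the minimax rate on $\mathcal P(\rho,q)$, which serves as our benchmark. Yu et al. (2019) and Lv et al. (2021) state lower bounds, in their own formulations, with a term of order $q\log(p/q)/n$. Under our conditions $\delta_q$ enters (4) only through its square, as it does for a single coefficient in Cai & Guo (2017).

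Condition (8) has a simple interpretation. For any subfamily, $R(\sup_i\rho^{(i)},\max_jq_j)=\sup_{i,j}R(\rho^{(i)},q_j)$. Hence (8) says that all the classes with target at most $\psi$ fit inside one class whose minimax rate is at most of order $\psi$. These enveloping classes increase with $\psi$. Every attainable set of rates therefore comes from a single nested scale of models, along which smoothness and sparsity have been tied together in advance.

The next result shows that the step from separate estimators to an adaptive one is computationally easy.

**Theorem 2.** *Assume (A1)–(A4), let $\tau=0$, and let $n$ be large. Consider $M$ classes, $3\le M\le\exp(n^{1/2})$, whose targets satisfy (8) and $\psi_i\ge(\log M)^{a+1}/n$. Let $g_1,\ldots,g_M$ be fixed functions. For every $j$ and every law in $\mathcal P(\rho^{(j)},q_j)$ with $\|g_j-\beta_1\|^2\le\psi_j$, the output of Rule II has integrated squared error at most $C\psi_j$ with probability at least $1-\alpha/2$.*

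We can now determine how close one estimator can come to all the rates (5).

**Theorem 3.** *Assume (A1)–(A4) and $p\ge n^2$, let $\tau=0$, and let $n$ be large. Consider all classes with $1/2\le b\le\infty$ and $0\le q\le\bar q$, and put*
$$
\kappa=\frac{a}{\{a^{1/2}+(a+1)^{1/2}\}^2}.
$$
*If an estimator attains the targets $\Gamma R(b,q)$, then $\Gamma\ge cn^\kappa$. Conversely, an estimator computable in time polynomial in $n$ and $p$ attains the targets $Cn^\kappa R(b,q)$.*

The exponent increases with $a$, from about $0{\cdot}172$ to $1/4$. For $a=2$ it equals $10-4\sqrt6\approx0{\cdot}202$, so the example in §1 is nearly the worst case.

## 4. Application to tuning criteria

Throughout this section (A1)–(A4) hold and $n$ is large. We first record when tuning costs nothing.

**Corollary 1.** *The targets $CR(\rho^{(i)},q_i)$ are attainable if all the classes share the same $q$, or if they all share the same $\rho$. For $\tau=1$ they are also attainable whenever $\rho^{(i)}_1=1$ for all $i$.*

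Under conditions (A5)–(A7) of Kong et al. (2016), the vector $\gamma$ satisfies (3) with $q=0$ for large $n$. Under our design conditions, Corollary 1 then gives the rate $n^{-(2b-1)/(a+2b)}$ of Hall & Horowitz (2007), adaptively in $b$ and with no term for the scalar covariates. The last assertion of the corollary shows that the failure in Theorem 3 is invisible to prediction error.

For integrated squared error over a bounded range of smoothness, joint adaptation fails as soon as the weak effects change any of the minimax rates.

**Corollary 2.** *Let $\tau=0$, fix $1/2<b_1<b_2<\infty$, and let $q_n\le\bar q$. A bounded multiple of $R(b,q)$ is attainable over $b_1\le b\le b_2$ and $0\le q\le q_n$, as $n\to\infty$, if and only if*
$$
q_n\log p=O\{n^{1/2+1/(2a+4b_2)}\}.
$$

The aim of an AIC-type rule is to match the best truncation whatever the smoothness. Its exact cost when there are weak effects is
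$$
D_q=\min\{1,\ \delta_q^2(n\delta_q^2)^a\}.
$$

**Corollary 3.** *Let $\tau=0$. The targets $C\{R(\rho,0)+D_q\}$ are attainable over all $(\rho,q)$. Conversely, for each $C'>0$ there is $c'>0$ with the following property. If an estimator attains $C'R(\rho,0)$ on every $\mathcal P(\rho,0)$, and attains $\psi$ on $\mathcal P(0,q)$ with $n\delta_q^2\ge1/c'$, then $\psi\ge c'D_q$.*

We have $D_q=1$ once $q\log p\ge n^{(a+2)/(2a+2)}$. From that point on, such an estimator is not uniformly consistent even among laws with zero slope.

The aim of a BIC-type rule is to remove an irrelevant curve. A rule that does so reliably pays for weak effects even when there are none.

**Corollary 4.** *Let $\tau\in\{0,1\}$ and $q^*\le\bar q$. Suppose that an estimator equals zero with probability at least $1-\alpha$ under every law in $\mathcal P(0,q^*)$. Then any target that it attains on $\mathcal P(\rho,0)$ is at least $cR(\rho,q^*)$. Some estimator with this selection property attains $CR(\rho,q^*)$ on every $\mathcal P(\rho,q)$ with $q\le q^*$.*

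At a fixed error probability, and for integrated squared error, the two aims are therefore compatible exactly when $q^*\log p=O(n^{1/2})$. Necessity follows from Corollary 3 with $\psi=0$. Sufficiency follows from Corollary 4, since then $R(\rho,q^*)\asymp R(\rho,0)$. This conflict differs from that found by Yang (2005), which concerns expected risk when the selection error tends to zero.

## 5. Potential extensions

Our results assume fully observed curves. Noisy discrete sampling changes the rates even without scalar covariates (Yan & Yao, 2026), and would change the function $V$. The proof for Rule I needs only estimators with errors of order $e_i(s)$, so it may be useful there too.

Our lower bound relies on two random supports rarely overlapping, and says nothing about $q>p^{1/2}$. The tuning constants depend on $a$ and $A$, and we have not studied their numerical calibration.

## Appendix: Proofs

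### A·1. Auxiliary lemmas

The symbol $\lesssim$ hides constants depending only on $a,A,d$ and $\alpha$. Write $W=(X,Z)$, and let $\Sigma$ be its covariance operator.

We use Theorem 9 of Koltchinskii & Lounici (2017) in the following form. Let $G$ be a centred element of a separable Hilbert space, with trace-class covariance $\Sigma_G$ and $\|\langle G,u\rangle\|_{\psi_2}^2\le AE\langle G,u\rangle^2$ for all $u$. For $x\ge1$, with probability at least $1-e^{-x}$, the second moment operator of $m$ copies satisfies
$$
\|\hat\Sigma_G-\Sigma_G\|\lesssim\|\Sigma_G\|(r^{1/2}+r),\qquad r=\{{\rm tr}(\Sigma_G)/\|\Sigma_G\|+x\}/m.
$$
Fix a large $t_0$, depending only on $\alpha$. Suppose that $G$ is a bounded linear image of $W$ with $\|\Sigma_G\|\lesssim1$ and ${\rm tr}(\Sigma_G)\lesssim t$, where $1\le t\le n$. By (A2),
$$
\|\hat\Sigma_G-\Sigma_G\|\lesssim(t/n)^{1/2}\quad\text{except with probability }e^{-t_0t}. \tag{9}
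$$
We call $t$ the level. Choose an integer $J$ with $J^a\ge4A^2$.

**Lemma 1.** *With probability at least $1-\alpha/8$, the following hold.*

*(a) $\hat K\preceq2(K+n^{-1}I)$, and $w_k/3\le\hat w_k\le2w_k$ for $k\le J\bar s+1$.*

*(b) $\ell_\tau(f)\asymp\hat\ell_\tau(f)$ for $f\in\mathcal G_{\bar s}$.*

*(c) $\ell_\tau(\beta_1-\Pi_s\beta_1)\lesssim(s+1)^{-a\tau}(\rho_{s+1}+s/n)$ for $0\le s\le\bar s$, whenever (2) holds.*

*Proof.* Put $K_t=K+t^{-a}I$. The covariance of $K_t^{-1/2}X_1$ has norm at most one and, by (A1), trace $\lesssim t$. By (9) and a union bound, with the stated probability,
$$
\|K_t^{-1/2}(\hat K-K)K_t^{-1/2}\|\lesssim(t/n)^{1/2}\qquad(t=1,\ldots,n). \tag{10}
$$
At $t=\lceil n^{1/a}\rceil$ the right side tends to zero, so
$$
\tfrac12(K+n^{-1}I)\preceq\hat K+n^{-1}I\preceq\tfrac32(K+n^{-1}I). \tag{11}
$$
Since $nw_{J\bar s+1}\to\infty$, (11) and the min–max principle give (a). They also give (b), because $n^{-1}\|f\|^2=o(1)\langle f,\hat Kf\rangle$ uniformly on $\mathcal G_{\bar s}$.

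Part (c) is immediate for $s=0$. For $s\ge1$, let $Q=I-\Pi_s$ and let $P$ project onto the span of $\phi_1,\ldots,\phi_s$. Let $K^-$ invert $K$ on that span and vanish on its orthogonal complement. Then
$$
QP=(\hat KQ)(QP)K^-+Q(K-\hat K)K^-.
$$
The first term has norm at most $(\hat w_{Js+1}/w_s)\|QP\|\le\|QP\|/2$. By (11), $\|QK_s^{1/2}\|^2=\|QK_sQ\|\lesssim s^{-a}$, and by (A1), $\|K_s^{1/2}K^-\|^2\lesssim s^a$. Thus (10) gives $\|QP\|^2\lesssim s/n$, whence $\|Q\beta_1\|^2\lesssim\rho_{s+1}+s/n$. For $\tau=1$, use also $\|QKQ\|\lesssim s^{-a}$. ∎

**Lemma 2.** *For suitable $C_1,c_0,C_0$ and any law in $\mathcal P(\rho,q)$, with probability at least $1-\alpha/8$ the final pilot satisfies $|S|\le n/2$ and, with $v=\tilde\gamma-\gamma$,*
$$
\|v\|^2+\lambda|v_{S^c}|_1+|S|/n\lesssim n^{-1/2}+\delta_q.
$$

*Proof.* Let $\hat\Sigma$ be the second moment operator of $W$ in the first part, and put $D=\hat\Sigma-\Sigma$. Apply (9) to $X$ at level $1$, to $(X,Z_{S_0})$ at level $n^{1/2}$, and to each $(X,Z_l)$ at level $\log p$. This gives, for all $v$,
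$$
\|D_{XX}\|\lesssim n^{-1/2},\qquad\|D_{XZ}v\|\lesssim n^{-1/4}\|v\|+\lambda|v_{S_0^c}|_1. \tag{12}
$$

Next take $k=\lfloor c/\lambda^2\rfloor$ with $c$ small. By (9) at level $k\log p$ and a union bound, every principal submatrix of $D_{ZZ}$ of order $2k$ has norm at most $1/(4A)$. Sort the entries of $v$ by magnitude and cut them into blocks of size $k$. The Euclidean norms of the blocks sum to at most $\|v\|+k^{-1/2}|v|_1$, so
$$
|v^{\rm T}D_{ZZ}v|\le\|v\|^2/(2A)+C\lambda^2|v|_1^2. \tag{13}
$$

Let $(\xi_X,\xi_Z)=m^{-1}\sum_i\epsilon_i(x_i,z_i)$. Markov's inequality gives $\|\xi_X\|\lesssim n^{-1/2}$ and $\|(\xi_Z)_{S_0}\|\lesssim n^{-1/4}$. Bernstein's inequality gives $|\xi_Z|_\infty\le C_1\lambda/2$ for large $C_1$. All these bounds hold together with probability at least $1-\alpha/8$, with constants that do not depend on $C_0$ or on $c_0\le1$. The rest of the argument is deterministic.

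Consider one fit of (6) with a given set $S$, and let $\Delta=(f,v)=(\tilde\beta-\beta,\tilde\gamma-\gamma)$. Put
$$
\eta^2=n^{-1/2}+\lambda^2(q+|S\triangle S_0|),
$$
and suppose that $\eta^2\le6c_0\le1/2$. We have $\|f\|\le2d^{1/2}$ and $\|(\xi_Z)_S\|\lesssim\eta$. Also $\gamma_{S^c}$ has at most $\eta^2/\lambda^2$ nonzero entries, so
$$
\lambda(|\gamma_{S^c}|_1-|\tilde\gamma_{S^c}|_1)\le2\eta\|v\|-\lambda|v_{S^c}|_1.
$$
Comparing the objective (6) at the fit and at the truth therefore gives
$$
\langle\Delta,\hat\Sigma\Delta\rangle+\lambda|v_{S^c}|_1\lesssim\eta^2+\eta\|v\|. \tag{14}
$$
The same bound holds for $\lambda|v_{S_0^c}|_1\le\lambda|v_{S^c}|_1+\eta\|v\|$. Moreover, $\lambda^2|v_{S_0}|_1^2\le c_0\|v\|^2$ by (3) and (A4). Combining (12)–(14) with $\langle\Delta,\Sigma\Delta\rangle\ge\|v\|^2/A$, we obtain
$$
\|v\|^2\lesssim\eta^2+\eta\|v\|+(\eta^2+c_0)\|v\|^2.
$$
For small $c_0$ this gives $\|v\|^2\le C'\eta^2$, and (14) then gives $\lambda|v_{S^c}|_1\lesssim\eta^2$. Also $|S|\le n\eta^2\le n/2$.

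Let $S'$ be the updated set and $\eta'$ the corresponding value of $\eta$. Apart from at most $q$ indices, each $l\in S'\triangle S_0$ has $|v_l|\ge C_0\lambda$. With $C_0^2=2C'$ it follows that
$$
\eta'^2\le n^{-1/2}+2\delta_q+\eta^2/2.
$$
The bound $\eta^2\le6c_0$ holds initially and is preserved. After $\lceil\log_2n\rceil$ updates, $\eta^2\lesssim n^{-1/2}+\delta_q$. ∎

Let $\mathcal E$ be the intersection of the events in Lemmas 1 and 2. It depends only on the first part of the sample and has probability at least $1-\alpha/4$.

**Lemma 3.** *Let $C_2$ be large, and condition on a first part belonging to $\mathcal E$. For any $g\in\mathcal G_{\bar s}$ and $1\le t\le n^{1/2}$, except with probability $\alpha e^{-t}/10$,*
$$
|T_t(g)-\langle\beta_1,g\rangle|\lesssim\sigma(g)\{(t/n)^{1/2}+\delta_q\}.
$$

*Proof.* Assume that $\sigma(g)=1$. We first show that (7) is feasible. Let $\bar g$ be the element of the space of $W$ whose first curve is $g$ and whose other components vanish. Let $P_X$ project onto the curves, and put $\Sigma_n=\Sigma+n^{-1}P_X$, which is boundedly invertible by (A2). For $u=(f,v)$, Lemma 1(a) and (A2) give
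$$
\langle\bar g,u\rangle^2\le\langle f_1,\hat Kf_1\rangle\le2A\langle u,\Sigma_nu\rangle.
$$
Hence $\|\Sigma_n^{-1/2}\bar g\|^2\le2A$. The variable $U=\langle\Sigma_n^{-1}\bar g,W\rangle$ therefore satisfies $E(U^2)\le2A$ and
$$
E(UW)=\bar g-n^{-1}P_X\Sigma_n^{-1}\bar g.
$$
In particular $E(UZ)=0$. Since $\|P_X\Sigma_n^{-1/2}\|^2\le n$, we also have $\|E(UX)-(g,0,\ldots,0)\|\lesssim n^{-1/2}$.

Try $\omega_i=U_i$. Applying (9) to $(U,X)$ at level $t$ gives the first two constraints. Applying it to $(U,Z_S)$ at level $t+|S|$ gives the third.

For the fourth, let $k=\lceil t/\log p\rceil$. By (9) at level $k\log p$ and a union bound, $\|\bar z(\omega)_I\|\lesssim k^{1/2}\lambda$ for all sets $I$ of size $k$, except with probability $e^{-(t_0-1)t}$. If $k=1$, every entry of $\bar z(\omega)$ is $\lesssim\lambda$ in absolute value. If $k\ge2$, the $k$ largest entries have norm $\lesssim(t/n)^{1/2}$, and each remaining entry is $\lesssim\lambda$. Thus (7) is feasible.

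For the weights actually chosen, and with $(f,v)=(\tilde\beta-\beta,\tilde\gamma-\gamma)$,
$$
T_t(g)-\langle\beta_1,g\rangle=\langle(g,0,\ldots,0)-\bar x(\omega),f\rangle-\bar z(\omega)^{\rm T}v+m^{-1}\sum_i\omega_i\epsilon_i.
$$
The first term is $\lesssim(t/n)^{1/2}$ in absolute value. So is the last, except with probability $e^{-t_0t}$, because $\omega$ is independent of these errors. By (7) and Lemma 2,
$$
|\bar z(\omega)^{\rm T}v|\lesssim\{(t+|S|)/n\}^{1/2}\|v\|+\lambda|v_{S^c}|_1\lesssim(t/n)^{1/2}+\delta_q.
$$
The failure probabilities sum to at most $\alpha e^{-t}/10$ for large $t_0$. ∎

**Lemma 4.** *Suppose that (8) holds. If all targets in a nonempty subfamily are at most $\psi$, then some $s\le\bar s$ satisfies $e_i(s)\le\psi$ for every member $i$.*

*Proof.* Suppose that $k^{-a\tau}\rho^{(i)}_k>\psi$ for some member $i$ and some $k\ge1$. Then (4) and (8) force $V(k,q_j)\le\psi$ for every member $j$. In particular $k^{a(1-\tau)+1}/n<k^{-a\tau}$, so $k\le\bar s$. Take $s$ to be the largest such $k$, or zero if there is none. ∎

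### A·2. Proof of Theorem 1

*Part (i).* Let the true law belong to class $j$. We have $\sum_{s\ge1}5^{Js}e^{-2Js}<5/2$. Hence, with probability at least $1-\alpha/2$, the event $\mathcal E$ holds and the bound of Lemma 3 holds for all $g\in\mathcal N_s$ and $1\le s\le\bar s$, with $t=2Js$.

For $f\in\mathcal G_s$,
$$
\langle f,\hat Kf\rangle^{1/2}=\sup_{g\in\mathcal G_s,\ \sigma(g)=1}\langle f,g\rangle\le2\max_{g\in\mathcal N_s}|\langle f,g\rangle|.
$$
Take $f=\hat\beta_s-\Pi_s\beta_1$. The minimizing property of $\hat\beta_s$ gives $\langle f,\hat Kf\rangle\lesssim s/n+\delta_{q_j}^2$, so $\ell_\tau(f)\lesssim V(s,q_j)$ by Lemma 1(a) and (b). Together with Lemma 1(c), this yields
$$
\ell_\tau(\hat\beta_s-\beta_1)\lesssim e_j(s)\qquad(0\le s\le\bar s). \tag{15}
$$
By Lemma 1(b), $j$ is compatible if $C_3$ is large. Therefore $\Psi(\hat s)\le\psi_j$.

Fix $\eta>0$. There is a compatible $i$ such that $\hat s$ minimizes $e_i$ and $\psi_i\le\psi_j+\eta$. Lemma 4 supplies $s$ with $\max\{e_i(s),e_j(s)\}\le\psi_j+\eta$. Compatibility of $i$, Lemma 1(b) and (15) give
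$$
\ell_\tau(\hat\beta_{\hat s}-\beta_1)\lesssim e_i(\hat s)+e_i(s)+e_j(s)\le3(\psi_j+\eta).
$$
Now let $\eta\to0$.

*Part (ii).* Fix $i$, $j$ and $s\ge1$, and write $\rho=\rho^{(i)}$ and $q=q_j$. Let $X_1=\sum_kk^{-a/2}\zeta_k\phi_k$, with independent standard normal $\zeta_k$. The other curves are Gaussian, independent of everything else, and have zero slopes. It suffices to prove that
$$
\psi_i\gtrsim\min\{s^{-a\tau}\rho_s,\ s^{a(1-\tau)+1}/n\}, \tag{16}
$$
$$
\max(\psi_i,\psi_j)\gtrsim\min\{s^{-a\tau}\rho_s,\ s^{a(1-\tau)}\delta_q^2\}. \tag{17}
$$

For (16) we use Assouad's argument. Let $Z$ and $\epsilon$ be standard normal and independent of each other and of $X$. Take $\gamma=0$ and
$$
\beta_1=\eta\sum_{s/2<k\le s}\theta_kk^{a/2}\phi_k,\qquad\theta_k=\pm1,\qquad\eta^2=\min\{s^{-a-1}\rho_s,\ (100n)^{-1}\}.
$$
These laws belong to $\mathcal P(\rho,0)$. Changing one sign gives Kullback–Leibler divergence $2n\eta^2\le1/50$, and hence total variation distance at most $1/10$.

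Under the uniform prior on the signs, the sign of $\langle\hat\beta,\phi_k\rangle$ therefore differs from $\theta_k$ with probability at least $9/20$. Consequently at least a quarter of the signs are wrong with probability at least $4/15>\alpha$. On that event the loss is at least $(s/8)(s/2)^{a(1-\tau)}\eta^2$. This proves (16).

For (17) we may assume that $q\ge1$. Put $\pi^2=\min\{s^{-a}\rho_s,(\delta_q/41)^2\}$ with $\pi\ge0$, and choose $\nu$ with $\nu^2\le\lambda^2/40$ and $\pi=q\nu^2/(1+q\nu^2)$. Let $Y^0\sim N(0,1)$ and $e\sim N(0,I_p)$ be independent of each other and of $X$. Define $P_v$ by
$$
Y=\pi\zeta_s+Y^0,\qquad Z=v(\zeta_s+Y^0)+e.
$$
Under $P_0$ the slope is $\beta^*=\pi s^{a/2}\phi_s$ and $\gamma=0$. Hence $P_0\in\mathcal P(\rho,0)$, which is contained in class $i$.

Now let $v$ equal $\nu$ on a set $I$ of size $q$ and zero elsewhere, and put $\gamma=(1-\pi)v$. Then $\gamma^{\rm T}v=\pi$, so
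$$
Y-Z^{\rm T}\gamma=(1-\pi)Y^0-\gamma^{\rm T}e.
$$
This Gaussian variable has variance $1-\pi$. It is uncorrelated with $(X,Z)$, and hence independent of it. Thus the slope under $P_v$ is zero.

To check (A2), take a square-summable sequence $u$ and $x\in\mathbb R^p$. Since $\|v\|^2\le1/40$,
$$
E\Big(\sum_ku_k\zeta_k+x^{\rm T}Z\Big)^2\ge\sum_{k\ne s}u_k^2+(u_s+x^{\rm T}v)^2+\|x\|^2\ge\frac{\|u\|^2+\|x\|^2}{3},
$$
and $E\{(x^{\rm T}Z)^2\}\le2\|x\|^2$. Centred Gaussian variables satisfy $\|U\|_{\psi_2}^2=8E(U^2)/3$. So $P_v\in\mathcal P(0,q)$, which is contained in class $j$.

Let $\bar P$ be the average of $P_v^n$ over uniformly chosen $I$. The law of $(X,Y)$ does not depend on $v$. Given $(X,Y)$, the vector $Z$ is $N(v\xi,I_p)$, where $\xi=\zeta_s+Y^0\sim N(0,2)$. Since $E\exp(\xi^2v^{\rm T}v')=(1-4v^{\rm T}v')^{-1/2}$, for independent $I$ and $I'$ we obtain
$$
1+\chi^2(\bar P,P_0^n)=E\{(1-4\nu^2|I\cap I'|)^{-n/2}\}\le E\big(p^{|I\cap I'|/10}\big)\le(1+qp^{-9/10})^q\le\exp(p^{-1/10}).
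$$
The first inequality uses $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. The second bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). The third uses $q\le p^{2/5}$.

The total variation distance between $\bar P$ and $P_0^n$ therefore tends to zero. Under $P_0^n$, the events $\{\ell_\tau(\hat\beta-\beta^*)\le\psi_i\}$ and $\{\ell_\tau(\hat\beta)\le\psi_j\}$ each have probability at least $9/10-o(1)$, so they intersect. It follows that
$$
4\max(\psi_i,\psi_j)\ge\ell_\tau(\beta^*)=s^{a(1-\tau)}\pi^2,
$$
which is (17). ∎

### A·3. Proof of Theorem 2

Let $l$ be the index of the true class, so that $\|g_l-\beta_1\|^2\le\psi_l$. With probability at least $1-\alpha/2$, the event $\mathcal E$ holds and Lemma 3 applies, with $t=\log M$, to all comparisons involving $l$. We work on this event.

For $j\ge l$, Lemma 1(c) and $e_l(s_j)\le\psi_j$ give $\|g_l-\Pi_{s_j}g_l\|^2\lesssim\psi_j$. Thus $l$ survives step 1 if $C_3$ is large.

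Consider a comparison of $i<j$ with $l\in\{i,j\}$. We have $\sigma(g)^2\lesssim s_j^a\|g\|^2$ and $s_j^a\delta_{q_l}^2\le\psi_j$. Also
$$
s_j^a(\log M)/n\le\max(s_j,\log M)^{a+1}/n\le\psi_j.
$$
Lemma 3 and the accuracy of $g_l$ therefore give
$$
|T_{\log M}(g)-\langle g_l,g\rangle|\lesssim\psi_j^{1/2}\|g\|.
$$
On the other hand, $\langle g_i,g\rangle-\langle g_j,g\rangle=\|g\|^2>(C_3\psi_j)^{1/2}\|g\|$. For large $C_3$, the index $l$ wins every comparison in which it takes part.

The returned index $i$ thus satisfies $i\le l$. If $i<l$, these two were not compared, so $\|\Pi_{s_l}(g_i-g_l)\|^2\le C_3\psi_l$. Both passed step 1 with $j=l$, and hence $\|g_i-g_l\|^2\le5C_3\psi_l$. ∎

### A·4. Proof of Theorem 3

Write $R_1(h)=n^{-(h-a)/(h+1)}$ and $R_2(h,q)=\delta_q^{2(h-a)/h}$. The function $a(h-a)/\{h(h+1)\}$ is maximized over $h\ge a$ at $h_*=a+(a^2+a)^{1/2}$, where it equals $a/(2h_*+1)=\kappa$.

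*Lower bound.* The exponent $(h_*-a)/(h_*+1)=a^{1/2}/\{a^{1/2}+(a+1)^{1/2}\}$ lies strictly between $2/5$ and $1/2$. Since $\log p\le n^{1/2}$ and $p^{2/5}\ge n^{4/5}$, there is an integer $q\le\bar q$ with $\delta_q^2\asymp R_1(h_*)$.

Consider the class with $h=h_*$ and sparsity level zero, and the class with $b=\infty$ and sparsity level $q$. Both have minimax rate of order $R_1(h_*)$. Theorem 1(ii) gives
$$
\Gamma R_1(h_*)\gtrsim R_2(h_*,q)\asymp R_1(h_*)^{1-a/h_*}=n^\kappa R_1(h_*).
$$

*Upper bound.* We first verify (8). For any $(b,q')$ and $(b',q)$, put $u=\max\{R_1(h),\delta_q^2\}$, where $h$ corresponds to $b$. By (5), $u\lesssim\max\{R(b,q'),R(b',q)\}$, while
$$
R_2(h,q)\le u^{1-a/h}\le uR_1(h)^{-a/h}\le un^\kappa.
$$
Hence the targets $Cn^\kappa R(b,q)$ satisfy (8) for large $C$.

Next restrict $1/b$ to a grid in $[0,2]$ with spacing $1/\lceil\log n\rceil$. The exponents in (5) are Lipschitz in $1/b$, and $\delta_q\ge1/n$ for $q\ge1$. Rounding $b$ down therefore enlarges the class and changes $R(b,q)$ by at most a constant factor. This leaves $M\lesssim n\log n$ classes, and their targets exceed $(\log M)^{a+1}/n$ for large $n$.

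It remains to construct candidates. Apply the definition of $T_t$ in §2·2 to the third and fourth parts of the sample. For the class $(b,q)$, put
$$
\vartheta=\frac{\log n}{n}+\delta_q^2,\qquad s=\lfloor\vartheta^{-1/(h+1)}\rfloor,\qquad g_{b,q}=\sum_{k\le Js}T_{\log n}(\hat\phi_k)\hat\phi_k.
$$
Here $1\le s\le\bar s$. By Lemmas 1 and 3, under any law in this class and with probability at least $1-\alpha/2$,
$$
\|g_{b,q}-\beta_1\|^2\lesssim(s+1)^{-(h-a)}+s^{a+1}\vartheta\lesssim\vartheta^{(h-a)/(h+1)}\le R_1\log n+R_2^{h/(h+1)}.
$$
With $\bar R=\max(R_1,R_2)$,
$$
R_2^{h/(h+1)}\le\bar R\,R_1^{-1/(h+1)}=\bar R\,n^{(h-a)/(h+1)^2}\le\bar R\,n^\kappa,
$$
because $1/(h+1)\le a/h$. Each candidate thus meets its own target when $C$ is large. Condition on the candidates and apply Theorem 2 to the first two parts. Every step takes polynomial time. ∎

### A·5. Proofs of the corollaries

*Proof of Corollary 1.* For common $q$ or common $\rho$, the minimax targets satisfy (8) directly. For $\tau=1$ we have $R(\rho,q)\le R(\rho,0)+\delta_q^2$, and $R(\rho',q)\ge\delta_q^2$ when $\rho'_1=1$. So twice the minimax targets satisfy (8). ∎

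*Proof of Corollary 2.* Let $h_2=a+2b_2-1$ and $G(q)=\delta_q^2n^{h_2/(h_2+1)}$. The stated condition is $G(q_n)=O(1)$. Under it, $R(b,q)\asymp R(b,0)$ throughout the family, and a constant multiple of these targets satisfies (8).

Otherwise pass to a subsequence along which $G(q_n)\to\infty$. Since $G(1)\le1$, we can choose $q\le q_n$ such that $G=G(q)\to\infty$ and $G\le\log n$. Define $h<h_2$ by $\delta_q^2n^{h/(h+1)}=G^{1/2}$. Then $h_2-h\asymp(\log G)/\log n$, so the corresponding $b$ eventually lies in $[b_1,b_2]$. As $\log(1/\delta_q)\asymp\log n$, both ratios
$$
\frac{R_2(h,q)}{R_1(h)}=G^{(h-a)/(2h)},\qquad\frac{R_2(h,q)}{R_2(h_2,q)}=\delta_q^{-2a(1/h-1/h_2)}
$$
tend to infinity. Also $R(b_2,q)\asymp R_2(h_2,q)$. Theorem 1(ii), applied to $(b,0)$ and $(b_2,q)$, rules out a bounded multiple. ∎

*Proof of Corollary 3.* Splitting the maximum in (4) at $s=n\delta_q^2$ gives $R(\rho,q)\le2\max\{R(\rho,0),D_q\}$. Hence the targets $2\{R(\rho,0)+D_q\}$ satisfy (8).

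For the converse, let $c$ be the constant in Theorem 1(ii), and put
$$
s=\big\lfloor\min\{cn\delta_q^2/(2C'),\ \delta_q^{-2/a}\}\big\rfloor.
$$
Then $s\ge1$ if $c'$ is small. Let $\rho_k=s^a\delta_q^2$ for $k\le s$ and $\rho_k=0$ otherwise. We have $R(\rho,q)=s^a\delta_q^2$, whereas
$$
C'R(\rho,0)\le C's^{a+1}/n\le cs^a\delta_q^2/2.
$$
Theorem 1(ii) forces $\psi\ge cs^a\delta_q^2$, which is at least $c'D_q$ for small $c'$. ∎

*Proof of Corollary 4.* The selection property means that the target zero is attained on $\mathcal P(0,q^*)$, so the lower bound is Theorem 1(ii). Conversely, the targets $R(\rho,q^*)$ satisfy (8) over all $(\rho,q)$ with $q\le q^*$, and they vanish at $\rho=0$. Theorem 1(i) completes the proof. ∎
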